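\documentclass{llncs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rej}{rej}

\title{Cloning between Stable Matching Models\\ with Bounded Polymatroid Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Many stable matching models differ only in the \emph{capacity rule} that decides which sets of partners an agent can accommodate. They are usually compared by \emph{cloning}, in which an agent is replaced by a gadget of agents from another model. We determine when this is possible, for polymatroid rules and for every target model whose capacities are bounded. The agents with a given rule can all be cloned, preserving super-stable matchings, if and only if the rule can be expressed by a network of target agents that have no preferences at all. If such a network exists, gadgets of quadratic size suffice. If not, some strictly ordered preference list has no gadget of any size. As one consequence, the Student-Project Allocation problem with Ties can be cloned in polynomial time into the Hospitals/Residents problem with Ties under super-stability. We also show that clonability into a finite model is decidable, and that it preserves linear representability over every infinite field. Finally, for each $k\ge2$ we give a rule of capacity $k+1$ that cannot be cloned using arbitrary polymatroid agents of capacity at most $k$.
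\end{abstract}

\section{Introduction}

In the \emph{Student-Project Allocation problem with lecturer preferences over Students with Ties} ({\sc spa-st}) \cite{AIM07,OM22}, students rank projects, lecturers rank students, and both projects and lecturers have capacities. It is one of many models that extend the Stable Marriage problem by changing the rule that limits an agent's partners. In the \emph{Hospitals/Residents problem with Ties} ({\sc hrt}) \cite{IMS00} the rule is a single quota. In {\sc spa-st} it consists of two layers of quotas. In Fleiner's model \cite{Fle03} it is an arbitrary matroid.

The usual way to relate two such models is \emph{cloning}: each agent is replaced by a gadget that depends only on her own rule and preference list. For example, when preferences are strict, a hospital of capacity $c$ can be replaced by $c$ hospitals of capacity one \cite{GI89}. Algorithms for the target model then apply to the original one.

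Olaosebikan and Manlove \cite[Section 2.3]{OM22} considered cloning {\sc spa-st} into {\sc hrt} under \emph{super-stability}, which asks for a matching that is stable however the ties are resolved. They showed that a construction of Cooper and Manlove \cite{CM18} fails, and that the evident repair needs exponentially many instances. They therefore designed a direct algorithm. Their example leaves open whether another construction works, and it raises a general question: \emph{when can one stable matching model be cloned into another?}

A negative answer is hard to establish. A gadget can have any size and can be redesigned for each preference list. It can also use the preferences of its own agents to exclude matchings that their capacities allow. We show that, for target models of bounded capacity, this freedom does not enlarge the set of rules that can be cloned.

\paragraph{\textbf{Related work.}}
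Fleiner \cite{Fle03} developed the theory of stable matchings under matroid constraints, and Kamiyama \cite{Kam20} gave a polynomial-time algorithm for super-stability in that setting. Cechl\'arov\'a and Fleiner \cite{CF05} gave gadgets that remove parallel edges and single quotas. Mayr and Subramanian \cite{MS92} studied marriage instances as networks of gates without fan-out. The lattice of stable matchings does not separate the models considered here when preferences are strict, since it is distributive \cite{Fle03} and every finite distributive lattice arises from a marriage instance \cite{Bla84}.

The closest work on expressive power concerns cardinal objectives. Ostrovsky and Paes Leme \cite{OPL15} showed that not all gross substitutes valuations can be assembled from unit-demand valuations. Husi\'c \emph{et al.}\ \cite{HLSV24} showed that they cannot all be assembled from weighted matroid rank functions either. \v{Z}ivn\'y \emph{et al.}\ \cite{ZCJ09} showed that not all submodular functions can be expressed by binary ones. In those papers the parts are combined by optimising a common objective. In a stable matching gadget there is no such objective, and the main step of our proof is to extract one.

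Our networks are an unweighted, two-sided form of the Rado-minor representations used in \cite{HLSV24}. Our construction uses the six-cycle of \cite{CF05}. It also uses the idea of copying an edge at many price levels, which goes back to Crawford and Knoer \cite{CK81} and was applied to pairs of matroids by Huang and Kobayashi \cite[Section 3.4]{HK26}.

\paragraph{\textbf{Our contribution.}}
All rules in this paper are discrete polymatroids. A target model specifies the rules that are available on each side of the market. It may contain infinitely many rules, but we assume that their capacities are bounded. Ordinary hospitals and {\sc spa-st} lecturers are exempt from this bound.

Our main result, Theorem~\ref{thm:main}, states that a rule can be cloned into such a model if and only if its feasible sets can be expressed by a preference-free network over that model. The positive direction allows ties and gives gadgets of quadratic size. The negative direction already holds for strict lists, and it excludes even gadgets that only have to identify the accepted students. The theorem has the following consequences.
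\begin{enumerate}[(i)]
\item {\sc spa-st} can be cloned into {\sc hrt} in polynomial time under super-stability.
\item It is decidable whether a given rule can be cloned into a given finite model.
\item Cloning into a bounded model preserves linear representability over each infinite field. It follows that every finite partial order occurs in the cloning order on rules. It also follows that some rule cannot be cloned into the rule obtained by doubling all of its quotas.
\item For every $k\ge2$, some rule of capacity $k+1$ cannot be cloned into the model consisting of \emph{all} rules of capacity at most $k$.
\end{enumerate}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:construction} turns a network into a clone. Section~\ref{sec:converse} proves the converse and states the main theorem. Section~\ref{sec:properties} derives (ii)--(iv), and Section~\ref{sec:conclusion} lists open problems.

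\section{Preliminary definitions and results}\label{sec:prelim}

\subsection{Formal definition of a market}

Let $P$ be a finite set of \emph{projects}. For $x\in\mathbb N^P$ and $F\subseteq P$, write $x(F)=\sum_{p\in F}x_p$ and $|x|=x(P)$. A \emph{rule} on $P$ is a finite, non-empty, downward-closed set $Q\subseteq\mathbb N^P$ with the \emph{augmentation property}: if $x,y\in Q$ and $|y|<|x|$, then $y+\mathbf 1_p\in Q$ for some $p$ with $y_p<x_p$.

The \emph{rank function} of $Q$ is $\rho(F)=\max_{x\in Q}x(F)$. Its \emph{capacity} is $\rho(P)$, and its \emph{bases} are the vectors $x\in Q$ with $|x|=\rho(P)$. Each value $\rho(F)$ is attained at a base, and $Q=\{x\in\mathbb N^P:x(F)\le\rho(F)\text{ for all }F\}$ \cite{Edm70,HH02}. The \emph{unit rule} has one project and capacity one. We regard a matroid as the rule formed by the indicator vectors of its independent sets.

Suppose that the elements of a finite set are labelled by projects. The \emph{enrolment vector} of a subset counts its elements with each label. The subset is \emph{feasible} if this vector lies in $Q$. The feasible subsets are the independent sets of a matroid, and we use the terms \emph{rank}, \emph{span} and \emph{basis} accordingly.

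A \emph{market} is a finite bipartite multigraph whose vertices are \emph{left} and \emph{right agents}. Each agent $v$ has a rule, a labelling of her set $E_v$ of incident edges by her projects, and a preference list over $E_v$ that may contain ties. We write $r_v$ for the resulting rank function on $E_v$. A \emph{matching} is an edge set $M$ such that $M\cap E_v$ is feasible for every $v$.

\begin{definition}[Super-stability]
Let $M$ be a matching. Agent $v$ \emph{wants} an edge $e\in E_v\setminus M$ if $e$ is not spanned by those edges of $M\cap E_v$ that she strictly prefers to $e$. An edge \emph{blocks} $M$ if both its ends want it. The matching is \emph{super-stable} if no edge blocks it. In a market without ties we simply say \emph{stable}.
\end{definition}

A super-stable matching remains stable when ties are broken. In {\sc spa-st}, the students are unit left agents and the edges are the acceptable student-project pairs. A lecturer with capacity $d$ and project capacities $c_p$ is a right agent with the rule $\{x:x_p\le c_p\text{ for all }p,\ |x|\le d\}$, and she ranks edges by their students. She wants a pair $(s,p)$ unless she holds $c_p$ strictly better students on $p$, or $d$ strictly better students in total. This is the blocking condition of \cite{OM22}.

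\begin{theorem}[\cite{Fle03}]\label{thm:fleiner}
A market without ties has a stable matching, and each agent has the same number of edges in all stable matchings.
\end{theorem}

\subsection{Clones, imitations and networks}

A \emph{model} $\cM$ consists of a set of rules allowed for left agents and a set of rules allowed for right agents. The unit rule is always allowed on both sides. The model is \emph{bounded} if there is a common upper bound on the capacities of its rules. The \emph{unit model} allows only the unit rule.

A \emph{gadget} over $\cM$ for a right agent $\ell$ consists of new agents with rules allowed by $\cM$, edges among them, and a new right end for each edge of $E_\ell$. It includes the labellings and preference lists of the new agents. In any market $I$ containing $\ell$, we can replace $\ell$ by the gadget to obtain a market $I'$. Nothing changes for the other agents of $I$.

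\begin{definition}[Clone]
The gadget is a \emph{clone} of $\ell$ if, for every such $I$, the super-stable matchings of $I$ are exactly the restrictions to the edges of $I$ of the super-stable matchings of $I'$. A rule \emph{can be cloned into} $\cM$ if every right agent with that rule has a clone over $\cM$.
\end{definition}

Our negative results apply to a weaker notion. A \emph{roster} for $Q$ is a strictly ordered finite set $S$ of students, each labelled by a project. For $X\subseteq S$, let $C(X)$ be the set obtained by scanning $X$ from best to worst and accepting each student who keeps the accepted set feasible.

\begin{definition}[Imitation]
An \emph{imitation} of $S$ over $\cM$ is a market $G$ with rules allowed by $\cM$, containing the members of $S$ as unit left agents, with the following property. For $X\subseteq S$, let $G[X]$ be obtained by reducing to zero the capacity of every student outside $X$. Then $G[X]$ has a super-stable matching in which the assigned members of $S$ are exactly $C(X)$.
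\end{definition}

A clone of the agent with rule $Q$ and list $S$ gives an imitation of $S$, because $C(X)$ is a stable matching between that agent and the students of $X$.

The third notion involves no preferences. A \emph{network} over $\cM$ on $P$ has finitely many left and right agents, with rules allowed by $\cM$, and a set of \emph{links}. Each link joins a member of $P$, or a project of a left agent, to a project of a right agent.

\begin{definition}[Routing]
A \emph{routing} of $x\in\mathbb N^P$ places a non-negative integer on each link so that the total at each $p\in P$ is $x_p$, the totals at each left agent form a base of her rule, and the totals at each right agent form a vector in her rule. A rule is \emph{routable} over $\cM$ if it is the set of vectors that have a routing in some network over $\cM$.
\end{definition}

For example, the rule of an {\sc spa-st} lecturer, where $d\le\sum_pc_p$, is routable over the unit model. Link each project $p$ to $c_p$ unit right agents of its own. Then add $\sum_pc_p-d$ unit left agents, each linked to all the right agents. These left agents are the dummy residents of \cite{CM18}.

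\subsection{Removing parallel edges and barring edges}

Let $e$ be an edge with left end $a$ and right end $b$. To replace $e$ by a \emph{hexagon} \cite{CF05}, add a cycle of unit agents $u_0,\dots,u_5$, where $u_0,u_2,u_4$ are right agents. An edge $au_0$ takes the place of $e$ at $a$, and an edge $u_3b$ takes its place at $b$. Each $u_i$ ranks $u_{i+1}$ first and $u_{i-1}$ last, with indices modulo $6$. Thus $u_0$ ranks $a$ second and $u_3$ ranks $b$ second. In a \emph{barring hexagon}, $u_0$ instead ties $a$ with $u_5$. We identify $e$ with $au_0$.

\begin{proposition}\label{prop:hex}
After $e$ is replaced by a hexagon, the restrictions of the super-stable matchings are exactly the original super-stable matchings. For a barring hexagon, they are exactly the original super-stable matchings that avoid $e$.
\end{proposition}
\begin{proof}
Each $u_i$ is the first choice of a neighbour, so she is assigned in every super-stable matching. This leaves three configurations:
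\[
\{au_0,u_1u_2,u_3b,u_4u_5\},\qquad\{u_0u_1,u_2u_3,u_4u_5\},\qquad\{u_1u_2,u_3u_4,u_5u_0\}.
\]
The first corresponds to using $e$. No new edge blocks it in an ordinary hexagon, whereas $u_5u_0$ blocks it in a barring hexagon.

For both kinds of hexagon, the only new edge that can block the second configuration is $u_3b$, and it does so exactly when $b$ wants $e$. The only new edge that can block the third is $au_0$, and it does so exactly when $a$ wants $e$. Hence one of these two configurations is unblocked if and only if $e$ does not block. The status of every other edge is unaffected. \qed
\end{proof}

\section{A cloning construction for routable rules}\label{sec:construction}

Fix a network for a rule $Q$, and a right agent $\ell$ with rule $Q$. Let $d$ be the total capacity of the network's left agents. Let $K$ be one more than the total capacity of its right agents.

\subsection{Definitions relating to the construction}

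Let $B\subseteq E_\ell$. Give each $e\in B$ a \emph{budget} $\beta(e)$ that is a positive multiple of $K$. Let $\tau\ge K$ be an integer that exceeds every budget by at least $K$.

The \emph{auction} for $B$ is the following market. Its agents are those of the network, together with a unit left agent $a_e$ for each $e\in B$. Each link from a left agent of the network gives one edge for each \emph{price} $1,\dots,\tau$, labelled by the projects at the ends of the link. Each link from the project of $e$ gives one edge at $a_e$, called a \emph{bid}, for each price $1,\dots,\beta(e)$.

Left agents prefer lower prices and right agents prefer higher prices. Edges of equal price are ranked by a fixed linear order that does not depend on $B$ or on the budgets. Given a matching, $e$ is a \emph{winner} if $a_e$ is assigned, in which case $e$ \emph{pays} the price of that bid.

\subsection{Description of the construction}

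Number the ties of $\ell$'s list $1,\dots,m$ from worst to best, counting an untied edge as a tie of length one. An edge in tie $c$ receives the budget $\beta(e)=2Kc$, and we put $\tau=2Km+K$. The gadget is built in three steps.
\begin{enumerate}
\item Form the auction for $E_\ell$.
\item For each $e\in E_\ell$, add a unit right agent $h_e$ as the new right end of $e$. Join $a_e$ to $h_e$ by an \emph{early} edge and a \emph{late} edge. Agent $a_e$ ranks the early edge above all her bids and the late edge below them. Agent $h_e$ ranks the late edge first, $e$ second and the early edge third.
\item If $e$ is tied with another edge in $\ell$'s list, call the bids of $a_e$ with price above $\beta(e)-K$ \emph{barred}. Replace each barred bid by a barring hexagon, and every other new edge by an ordinary hexagon.
\end{enumerate}

\subsection{Example of the construction}

Consider the counterexample in \cite[Section 2.3]{OM22}. A lecturer of capacity one offers two projects $p_1,p_2$ of capacity one. She ranks $(s_1,p_1)$ first, followed by a tie containing $(s_2,p_1)$, $(s_2,p_2)$ and $(s_3,p_2)$. She should accept $s_1$ and turn down the other three pairs.

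The network has two right agents $v_1,v_2$ and one dummy left agent, so $K=3$. The first pair has budget $12$ and the others have budget $6$. Let the first pair win $v_1$ at price $8$, let the dummy take $v_2$ at price $7$, and let the other three bidders take their late edges. No edge of Steps 1 and 2 blocks. In the construction examined in \cite{OM22}, the dummy would block with $v_1$. Here $v_1$ declines every edge that the dummy prefers to her own.

\subsection{Correctness of the construction}

\begin{lemma}\label{lem:auction}
In a stable matching of an auction for $B$, the set $W$ of winners is feasible for $\ell$. Moreover, each $f\in B\setminus W$ is spanned by the winners that pay more than $\beta(f)-K$.
\end{lemma}
\begin{proof}
Let $\mu$ be the matching. Since $|\mu|<K$, any $K$ consecutive prices include a price $t$ that $\mu$ does not use. For such a $t$, let $\mu^+$ be the set of edges of $\mu$ with price above $t$. Let $\mu^-$ be the set of edges of $\mu$ with price below $t$ whose left end belongs to the network.

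Let $B'\subseteq B$ be a feasible set whose members have budget at least $t$, and none of which pays less than $t$. We claim that
\begin{equation}\label{eq:gap}
|B'|+d\le|\mu^+|+|\mu^-|.
\end{equation}
Take a routing of the enrolment vector of $B'$. It places a total of $|B'|+d$ on the links. Each link that it uses gives an edge of price $t$, either at a left agent of the network or at some $a_e$ with $e\in B'$. This edge does not block $\mu$. It is therefore spanned by $\mu^+$ at its right end or by $\mu^-$ at its left end.

If an agent's enrolment vector $y$ cannot be increased at any project of a set $F$, then augmentation shows that every vector in her rule has total at most $|y|$ on $F$. So the links of the first kind carry at most $|\mu^+|$, and those of the second kind carry at most $|\mu^-|$. This proves \eqref{eq:gap}.

First choose $t\in(\tau-K,\tau]$ and $B'=\emptyset$. The right side of \eqref{eq:gap} is then the number of edges of $\mu$ at the network's left agents. Hence all these agents are filled to capacity. Thus $\mu$ gives a routing, and $W$ is feasible.

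Next choose $t\in(\beta(f)-K,\beta(f)]$, and let $W^*$ be the set of winners that pay more than $t$. The right side of \eqref{eq:gap} equals $|W^*|+d$. Hence $W^*\cup\{f\}$ is not feasible. \qed
\end{proof}

\begin{lemma}\label{lem:clone}
The gadget is a clone of $\ell$.
\end{lemma}
\begin{proof}
Let $I$ be a market containing $\ell$, and let $I'$ be the market after Steps 1 and 2. By Proposition~\ref{prop:hex}, it suffices to compare the super-stable matchings of $I$ with those super-stable matchings of $I'$ that use no barred bid.

Let $M'$ be such a matching of $I'$, and let $M$ be its restriction. Each $h_e$ is assigned, since otherwise the early edge blocks. Let $Y$ be the set of $e$ for which $h_e$ holds $e$. Let $L$ be the set of $e$ for which she holds the late edge. If $e\in Y$ then $a_e$ holds a bid, since otherwise the late edge blocks. Thus $M'$ induces a stable matching of the auction for $Y\cup L$, with winners $Y$.

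By Lemma~\ref{lem:auction}, $Y$ is feasible, so $M$ is a matching. Moreover, each $f\in L$ is spanned by winners that pay more than $\beta(f)-K$. Such a winner is not worse than $f$, because of its budget. It is not tied with $f$, because its bid would then be barred. So $\ell$ does not want $f$. If $e\in E_\ell\setminus(Y\cup L)$, then $h_e$ wants $e$, so the left end of $e$ does not. All other edges have the same status in $I$ and $I'$. Hence $M$ is super-stable.

Conversely, let $M$ be super-stable in $I$. Put $Y=M\cap E_\ell$, and let $L$ be the set of edges in $E_\ell\setminus M$ that are wanted by their left ends. Each $f\in L$ is spanned by strictly better members of $Y$. Consider the auction for $Y\cup L$ in which the budgets of the members of $Y$ are reduced by $K$. Regard the budgets as weights. Each member of $L$ is spanned by strictly heavier members of $Y$, so $Y$ is the unique basis of $Y\cup L$ of maximum weight.

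Let $\mu$ be a stable matching of this auction. Budgets are multiples of $K$, so by Lemma~\ref{lem:auction} every loser is spanned by winners of at least the same weight. The winners therefore form a basis of maximum weight, which must be $Y$.

Let $M'$ consist of $M$, $\mu$, the late edges for $L$, and the early edges for $E_\ell\setminus(Y\cup L)$. This matching uses no barred bid. No edge of the smaller auction blocks it. Every other bid is worse for its bidder than the edge she holds. An early or late edge is the last choice of an assigned agent, so it does not block. An edge $e\in L$ is not wanted by $h_e$, and the other edges of $E_\ell\setminus M$ are not wanted by their left ends. Hence $M'$ is super-stable. \qed
\end{proof}

For a fixed network, the clone has $O(|E_\ell|^2)$ edges. In general it can be built in time polynomial in $|E_\ell|$, $K$ and the size of the network. Its only ties have length two and belong to unit right agents, and it has none if $\ell$'s list is strict.

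\begin{corollary}\label{cor:spa}
An instance of {\sc spa-st} can be cloned in polynomial time into an instance of {\sc hrt} with unit capacities. The restrictions of the super-stable matchings of the new instance are exactly the super-stable matchings of the original.
\end{corollary}
\begin{proof}
Reduce each capacity to at most the number of students. Apply Lemma~\ref{lem:clone} to each lecturer in turn, using the network of Section~\ref{sec:prelim}. \qed
\end{proof}

In particular, allowing hospitals or {\sc spa-st} lecturers of arbitrary capacity inside clones and imitations adds no power, since each can be replaced by unit agents.

\section{From imitations to networks}\label{sec:converse}

We now prove the converse. Throughout, $Q$ is a rule on $P$ with rank function $\rho$ and capacity $\kappa$. We first extract from an imitation a formula for $\rho$ as a minimum over a distributive lattice. We then turn this formula into a network.

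\subsection{Definitions relating to the proof}

Let $\cL$ be a finite distributive lattice. A \emph{homomorphism} is a map that preserves joins and meets. A function $m$ on $\cL$ is \emph{modular} if $m(z\vee z')+m(z\wedge z')=m(z)+m(z')$ for all $z,z'$.

A \emph{right term} is a function $z\mapsto r(T(z))$. Here $r$ is the rank function of a finite labelled set of \emph{ports} under a right rule of $\cM$, and $T$ is a homomorphism from $\cL$ to the subsets of the ports. A \emph{left term} is defined in the same way with a left rule, except that $T$ takes joins to intersections and meets to unions. All terms are submodular. Right terms are non-decreasing and left terms are non-increasing.

\begin{definition}[Certificate]
A \emph{certificate} for $Q$ over $\cM$ consists of a finite distributive lattice $\cL$, a homomorphism $\varphi:\cL\to2^P$, and a function $g$ on $\cL$ that is the sum of an integer-valued modular function and finitely many terms, such that
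\begin{enumerate}[(C1)]
\item $g(z)\ge\rho(\varphi(z))$ for every $z\in\cL$;
\item for each $F\subseteq P$ there is $z_F\in\cL$ with $\varphi(z_F)=F$ and $g(z_F)\le\rho(F)$.
\end{enumerate}
\end{definition}

If $\kappa=0$, the zero function on $2^P$ is a certificate. So assume that $\kappa\ge1$, that every rule of $\cM$ has capacity at most $k$, and that every roster for $Q$ has an imitation over $\cM$.

\paragraph{The roster.}
Let $b^1,\dots,b^n$ run cyclically through the bases of $Q$, where $n$ will be chosen large. The roster $S$ consists of blocks $0,1,\dots,n$, from best to worst, each ordered arbitrarily. Block $0$ has $\kappa$ students for each project. For $i\ge1$, block $i$ has enrolment vector $b^i$.

For $F\subseteq P$, let $X_F$ be the set of all students with a project in $F$. For $1\le i\le n$, let $Y_i$ be the union of blocks $i,\dots,n$. Then $C(X_F)$ is a subset of block $0$ of size $\rho(F)$, and $C(Y_i)$ is block $i$.

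Take an imitation $G$ of $S$ and break its ties. By Theorem~\ref{thm:fleiner}, the students assigned in \emph{any} stable matching of $G[X]$ are exactly $C(X)$. We call the agents outside $S$ \emph{internal}.

\paragraph{States.}
For $I\subseteq E_v$, let $\rej_v(I)$ be the set of edges of $I$ that are spanned by better edges of $I$. This set grows with $I$. Its complement in $I$ is the greedy basis of $I$, which has size $r_v(I)$. For $X\subseteq S$, consider the following equations in two edge sets, $A$ (the offers) and $R$ (the rejections):
\begin{align*}
R\cap E_v&=\rej_v(A\cap E_v)&&\text{for each right agent }v,\\
A\cap E_v&=\emptyset&&\text{for each }v\in S\setminus X,\\
A\cap E_v&=E_v\setminus\rej_v(E_v\setminus R)&&\text{for every other left agent }v.
\end{align*}
This is the fixed-point form of deferred acceptance \cite{Fle03}. The right sides grow with $A$, $R$ and $X$. Hence there is a least solution, and it grows with $X$. We call the resulting triple $(X,A,R)$ the \emph{true state} of $X$.

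The set $A\setminus R$ is a stable matching of $G[X]$. Indeed, it is the greedy basis of $A\cap E_v$ at each right agent, and of $E_v\setminus R$ at each left agent outside $S\setminus X$. So an edge of $R$ is not wanted by its right end, and an edge outside $A$ is not wanted by its left end.

A \emph{state} is any triple obtained from true states by componentwise unions ($\vee$) and intersections ($\wedge$). Every state has $R\subseteq A$. It lies between the true states $\bot$ of $\emptyset$ and $\top$ of $S$. For a state $z=(X,A,R)$, put $M(z)=A\setminus R$; this need not be a matching. Define the \emph{input} and \emph{output} of an agent by
\[
(I_v(z),O_v(z))=\begin{cases}(A\cap E_v,\ R\cap E_v)&\text{if $v$ is a right agent},\\(E_v\setminus R,\ E_v\setminus A)&\text{if $v$ is a left agent}.\end{cases}
\]
Her \emph{load} is $\lambda_v(z)=|M(z)\cap E_v|=|I_v(z)|-|O_v(z)|$, which is a modular function of $z$.

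A state $z$ is \emph{exact} at an internal agent $v$ if $O_v(z)=\rej_v(I_v(z))$. True states are exact at all internal agents. The \emph{excess} $\xi_v(z)$ is $\lambda_v(z)-\lambda_v(\bot)$ for a right agent, and $\lambda_v(\bot)-\lambda_v(z)$ for a left agent. Counting the edges of $M(z)$ and $M(\bot)$ from both sides gives
\begin{equation}\label{eq:balance}
\sum_{v\text{ internal}}\xi_v(z)=\sum_{s\in S}\lambda_s(z).
\end{equation}

Let $z_F$ and $y_i$ be the true states of $X_F$ and $Y_i$, and let $\cL$ be the lattice generated by the states $z_F$. It is distributive and has at most $2^{|P|}$ generators, so its size is bounded in terms of $|P|$. The first component of $z\in\cL$ equals $X_F$ for a unique $F$, which we call $\varphi(z)$. The map $\varphi$ is a homomorphism.

If an edge belongs to both or neither of $A$ and $R$ in each generator, the same holds throughout $\cL$. Thus
\begin{equation}\label{eq:special}
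M(z)\subseteq\bigcup_{F\subseteq P}M(z_F)\qquad(z\in\cL).
\end{equation}

\subsection{Extracting a certificate}

The first lemma expresses each base $b^i$ in terms of the internal agents.

\begin{lemma}\label{lem:sum}
For all $F\subseteq P$, $z\in\cL$ and $1\le i\le n$, we have
\[
\sum_v\xi_v(z_F)=\rho(F)\qquad\text{and}\qquad\sum_v\xi_v(z\wedge y_i)=b^i(\varphi(z)),
\]
where the sums are over the internal agents.
\end{lemma}
\begin{proof}
The first identity is \eqref{eq:balance} for $z_F$. For the second, a student of block $0$ makes no offer in $y_i$, so her load in $z\wedge y_i$ is zero.

Let $s$ be in a later block, with project $p$. She is unassigned in every $z_F$. So in $z_F$ all her edges lie in both $A$ and $R$ if $p\in F$, and in neither otherwise. The same then holds in $z$, with $\varphi(z)$ in place of $F$. Her load in $z\wedge y_i$ is therefore $\lambda_s(y_i)$ if $p\in\varphi(z)$, and zero otherwise. The students assigned in $y_i$ are those of block $i$, so \eqref{eq:balance} gives the result. \qed
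\end{proof}

In true states, excesses are non-negative. At $\top$ they sum to $\kappa$. Hence all but at most $\kappa$ internal agents have $\xi_v(\top)=0$, and we call these agents \emph{steady}. For a steady agent, $I_v(\bot)$ and $I_v(\top)$ have the same rank $k_v=\lambda_v(\bot)$. Her input therefore has rank $k_v$ in every state.

\begin{lemma}\label{lem:steady}
Let the states $z,z'$ be exact at a steady agent $v$. Then $\xi_v(z\vee z')=-\xi_v(z\wedge z')\ge0$. If this number is zero, then $z\vee z'$ and $z\wedge z'$ are both exact at $v$.
\end{lemma}
\begin{proof}
Let $(I,O)$ and $(I',O')$ be the input-output pairs of $v$ in $z$ and $z'$. Since $\rej_v$ is monotone, $O\cup O'\subseteq\rej_v(I\cup I')$ and $O\cap O'\supseteq\rej_v(I\cap I')$. Hence
\[
|I\cup I'|-|O\cup O'|\ \ge\ k_v\ \ge\ |I\cap I'|-|O\cap O'|.
\]
Each inequality is an equality exactly when the corresponding inclusion is. The outer expressions sum to $2k_v$. For a right agent they are the loads in $z\vee z'$ and $z\wedge z'$ respectively, and for a left agent the order is reversed. \qed
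\end{proof}

Call an internal agent \emph{regular} if she is steady and every state of $\cL$ is exact at her. The imitation may be arbitrarily large, but only a bounded number of its agents are not regular.

\begin{lemma}\label{lem:regular}
The number of irregular internal agents is bounded in terms of $Q$ and $k$ alone.
\end{lemma}
\begin{proof}
Put $a=2^{|P|}$. By \eqref{eq:special}, in every state of $\cL$ the students have total load at most $a\kappa$, and each excess is at least $-ak$.

List the elements of $\cL$, starting with the generators, so that each later element is the join or meet of two earlier ones. We maintain a set $B$ of internal agents such that the states processed so far are exact at all internal agents outside $B$. Initially the generators have been processed, and $B$ consists of the at most $\kappa$ agents who are not steady.

Suppose that the next element is $z\vee z'$ or $z\wedge z'$. By Lemma~\ref{lem:steady}, the numbers $\xi_v(z\vee z')$ for $v\notin B$ are non-negative integers. By \eqref{eq:balance}, their sum is at most $a\kappa+ak|B|$. Add to $B$ the agents for whom this number is positive. By Lemma~\ref{lem:steady}, the new element is exact at all the others. There are at most $|\cL|$ steps, so the final size of $B$ is bounded as claimed. \qed
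\end{proof}

Let $v$ be irregular. Call an edge of $E_v$ \emph{special} if it lies in some $M(z_F)$. There are at most $2^{|P|}k$ special edges. Divide $v$'s list into \emph{pieces}: the individual special edges, and the maximal runs of other edges, which we call \emph{segments}.

The \emph{record} of an index $i$ consists of the following data, for each irregular $v$:
\begin{itemize}
\item for each special edge, whether it lies in $I_v(y_i)$ and whether it lies in $O_v(y_i)$;
\item for each piece, the span in $E_v$ of the edges of $I_v(y_i)$ up to the end of that piece.
\end{itemize}
Since $y_1\ge y_2\ge\dots\ge y_n$, each item is monotone in $i$, and so it changes at most $k$ times. By Lemma~\ref{lem:regular}, the total number of changes is bounded independently of $n$ and $G$. For sufficiently large $n$, there is therefore an interval $\mathcal W$ of indices on which the record is constant, and in which every base of $Q$ occurs as some $b^i$. Fix such an $n$ and $\mathcal W$.

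\begin{lemma}\label{lem:agent}
For each internal agent $v$ there is a function $g_v$ on $\cL$, equal to an integer-valued modular function plus a sum of terms, such that
\[
\xi_v(z\wedge y_i)\le g_v(z)\quad(z\in\cL,\ i\in\mathcal W)\qquad\text{and}\qquad g_v(z_F)\le\xi_v(z_F)\quad(F\subseteq P).
\]
\end{lemma}
\begin{proof}
If $v$ is regular, then $g_v=0$ works by Lemma~\ref{lem:steady}. Suppose that $v$ is irregular, and omit the subscript $v$ from $I$, $O$, $r$ and $\lambda$. We will bound the \emph{overlap}
\[
o(z,i)=|I(z)\cap I(y_i)|-|O(z)\cap O(y_i)|\qquad(z\in\cL,\ i\in\mathcal W).
\]
Let $\sigma(z)$ be the contribution of the special edges to $o(z,i)$. It is modular in $z$. It does not depend on $i$, because the record is constant.

For a segment $J$, let $U_J$ be the span of the edges of $I(y_i)$ before $J$, and let $U'_J$ be the span of those up to the end of $J$. These sets also do not depend on $i$. Define
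\[
T_J(z)=(I(z)\cap J\cap U'_J)\cup U_J,\qquad
\gamma(z)=\sigma(z)+\sum_J\bigl(r(T_J(z))-r(U_J)\bigr).
\]
Each function $r(T_J(z))$ is a right or left term, according to the side of $v$.

By \eqref{eq:special}, $I(z)\cap J=O(z)\cap J$. So $J$ contributes $|I(z)\cap J\cap M(y_i)|$ to the overlap. The set $J\cap M(y_i)$ lies in $U'_J$, and it is independent after $U_J$ is contracted. Hence this contribution is at most $r(T_J(z))-r(U_J)$, and
\begin{equation}\label{eq:lower}
o(z,i)\le\gamma(z).
\end{equation}

We next show that
\begin{equation}\label{eq:upper}
\gamma(z_F)\le\min\{\lambda(z_F),\lambda(y_i)\}.
\end{equation}
Scan $v$'s list from best to worst. Let $H$ and $H'$ be the parts of $I(z_F)$ and $I(y_i)$ scanned so far, and put $\pi=r(H)+r(H')-r(H\cup H')$. Initially $\pi=0$. At the end, $\pi$ is at most the right side of \eqref{eq:upper}. So it suffices to show that each piece increases $\pi$ by at least its contribution to $\gamma(z_F)$.

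A special edge never decreases $\pi$, since if it raises $r(H\cup H')$ then it raises $r(H)$ or $r(H')$. It contributes $1$ if it lies in both inputs and not in both outputs, and it contributes $0$ otherwise. Suppose that it contributes $1$. If it lies in neither output, it raises both $r(H)$ and $r(H')$. If it lies in exactly one output, it raises one of these ranks and leaves $r(H\cup H')$ unchanged. In both cases $\pi$ increases by at least $1$.

Across a segment $J$, the span $\Phi$ of $H$ is constant and contains $I(z_F)\cap J$. The increase in $\pi$ is therefore
\[
r(U'_J)-r(U_J)+r(\Phi\cup U_J)-r(\Phi\cup U'_J).
\]
The sets $U'_J$ and $\Phi\cup U_J$ have union $\Phi\cup U'_J$, and both contain $T_J(z_F)$. By submodularity, the increase is at least $r(T_J(z_F))-r(U_J)$. This proves \eqref{eq:upper}.

If $v$ is a right agent, then $o(z,i)=\lambda(z\wedge y_i)$, and we take $g_v(z)=\gamma(z)-\lambda(\bot)$.

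If $v$ is a left agent, then $o(z,i)=\lambda(z\vee y_i)$. Modularity of the load gives $\xi_v(z\wedge y_i)=\xi_v(z)+o(z,i)-\lambda(y_i)$. The number $\lambda(y_i)$ is determined by the record, so we may take $g_v(z)=\xi_v(z)+\gamma(z)-\lambda(y_i)$.

In both cases the required inequalities follow from \eqref{eq:lower} and \eqref{eq:upper}. \qed
\end{proof}

\begin{lemma}\label{lem:certificate}
If $\cM$ is bounded and every roster for $Q$ has an imitation over $\cM$, then $Q$ has a certificate over $\cM$.
\end{lemma}
\begin{proof}
Let $g=\sum_vg_v$. By Lemmas~\ref{lem:sum} and~\ref{lem:agent}, $g(z_F)\le\rho(F)$, and $g(z)\ge b^i(\varphi(z))$ for all $i\in\mathcal W$. Every base occurs in $\mathcal W$, so $g(z)\ge\rho(\varphi(z))$. \qed
\end{proof}

\subsection{Turning a certificate into a network}

We use the following form of the matroid intersection theorem \cite{Edm70}. Suppose that each side of a bipartite graph carries a matroid. Call a set of disjoint edges an \emph{independent matching} if its ends are independent on both sides. Then the maximum size of an independent matching is the minimum, over vertex covers, of the sum of the ranks of the two sides of the cover.

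\begin{lemma}\label{lem:network}
If $Q$ has a certificate over $\cM$, then $Q$ is routable over $\cM$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of homomorphisms $\cL\to\{0,1\}$, including the constants $0$ and $1$, ordered pointwise. We call them \emph{types}. Birkhoff's representation theorem gives two facts. Every integer-valued modular function on $\cL$ is an integer combination of types. Every up-set of $\Omega$, other than $\emptyset$ and $\Omega$, equals $\{\omega:\omega(z)=1\}$ for some $z\in\cL$.

Create one agent for each term $r(T(z))$ of $g$, with the side, rule and ports of that term. A right port $e$ receives the type that indicates $e\in T(z)$. A left port receives the type that indicates $e\notin T(z)$. If the ports of a left agent have rank less than her capacity, extend a basis of them to her capacity using new ports of type $0$. The new ports are coloops, so they change her term only by a constant.

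Let $r_{\rm R}$ and $r_{\rm L}$ be the direct-sum rank functions on all right ports and all left ports. Let $d$ be the total capacity of the left agents. Then $g(z)$ differs by an integer-valued modular function from
\begin{equation}\label{eq:cut}
r_{\rm R}(\text{right ports whose type is $1$ at }z)+r_{\rm L}(\text{left ports whose type is $0$ at }z)-d.
\end{equation}
Adding a unit right agent with one port of type $\omega$ increases \eqref{eq:cut} by $\omega(z)$. Adding such a left agent, and updating $d$, decreases it by $\omega(z)$. We can therefore make \eqref{eq:cut} equal to $g(z)$. Finally, add $\kappa+d$ unit right agents with one port of type $0$ each, which does not change \eqref{eq:cut}.

For $p\in P$, let $\omega_p$ be the type that indicates $p\in\varphi(z)$. Given $x\in\mathbb N^P$, add to the left matroid $x_p$ coloops of type $\omega_p$, for each $p$. Join a left element of type $\omega$ to a right port of type $\omega'$ whenever $\omega\le\omega'$.

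Each up-set $V\subseteq\Omega$ gives a vertex cover, consisting of the left elements with types outside $V$ and the right ports with types in $V$. Every vertex cover contains one of these: take $V$ to be generated by the types of the uncovered left elements. The total rank of this cover is $|x|+d$ if $V=\emptyset$, and it is at least $\kappa+d$ if $V=\Omega$. For the up-set corresponding to $z$, it is
\[
|x|+d+g(z)-x(\varphi(z)).
\]
By (C1) and (C2), there is an independent matching of size $|x|+d$ if and only if $x\in Q$.

It remains to express this graph as a network. For each port $e$, add a unit left agent $d_e$ linked to a new unit right agent $h_e$. If $e$ is a right port, also link $d_e$ to the project that labels $e$. If $e$ is a left port, link the project that labels $e$ to $h_e$. For each right port $e'$, link $d_e$ to $h_{e'}$ for every left port $e$ joined to $e'$. Also link $p$ to $h_{e'}$ whenever $\omega_p$ is at most the type of $e'$.

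An independent matching of size $|x|+d$ gives a routing of $x$, in which $d_e$ goes to $h_e$ for each unused port $e$. Conversely, take a routing of $x$. The left ports $e$ whose agent occupies $h_e$ form a basis, of size $d$. Their agents $d_e$, and the $|x|$ units from $P$, go to distinct agents $h_{e'}$ of right ports. For each of these right ports, $d_{e'}$ must go to the project that labels $e'$, so these ports are independent. This gives an independent matching of size $|x|+d$. \qed
\end{proof}

The following theorem combines the results of Sections~\ref{sec:construction} and~\ref{sec:converse}.

\begin{theorem}\label{thm:main}
Let $\cM$ be a bounded model and let $Q$ be a rule. The following are equivalent:
\begin{enumerate}[(a)]
\item $Q$ can be cloned into $\cM$;
\item every roster for $Q$ has an imitation over $\cM$;
\item $Q$ has a certificate over $\cM$;
\item $Q$ is routable over $\cM$.
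\end{enumerate}
If these hold, each right agent $\ell$ with rule $Q$ has a clone with $O(|E_\ell|^2)$ edges, where the constant depends on $Q$ and $\cM$. This clone has no ties if $\ell$'s list has none.
\end{theorem}
\begin{proof}
We saw in Section~\ref{sec:prelim} that (a) implies (b). Lemmas~\ref{lem:certificate}, \ref{lem:network} and~\ref{lem:clone} give (b)$\Rightarrow$(c), (c)$\Rightarrow$(d) and (d)$\Rightarrow$(a), respectively. The last two statements were noted after Lemma~\ref{lem:clone}. \qed
\end{proof}

\section{Properties of the cloning order}\label{sec:properties}

\subsection{Decidability}

The definition of cloning ranges over all lists, all gadgets and all surrounding markets. Theorem~\ref{thm:main} reduces it to a finite computation.

\begin{corollary}
Given a rule $Q$ and a model $\cM$ with finitely many rules, it is decidable whether $Q$ can be cloned into $\cM$.
\end{corollary}
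\begin{proof}
Let $\cL_0$ be the free distributive lattice with one generator for each $F\subseteq P$. Any certificate can be pulled back to $\cL_0$ by mapping the generators to the elements $z_F$. So we may fix the lattice, the map $\varphi$ and the elements $z_F$.

A term on $\cL_0$ is determined by its side, its rule, and its number of ports with each label and type. These numbers can be capped at the capacity of the rule without changing the term. Hence all terms can be listed. Conditions (C1) and (C2) now form an integer linear program, whose unknowns are the multiplicities of the terms and the values of the modular function. \qed
\end{proof}

\subsection{Linear rules}

Call a rule \emph{$\mathbb F$-linear} if the matroid that it defines on every finite labelled set is representable over the field $\mathbb F$. A matroid is an $\mathbb F$-linear rule exactly when it is representable over $\mathbb F$.

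\begin{theorem}\label{thm:field}
Let $\mathbb F$ be an infinite field, and let $\cM$ be a bounded model of $\mathbb F$-linear rules. Then every rule that can be cloned into $\cM$ is $\mathbb F$-linear.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, the rule has a network over $\cM$. Give each project of each agent as many elements as the agent's capacity. Taking direct sums gives $\mathbb F$-representable matroids $N$ on the right and $D$ on the left.

Let $S$ be a labelled set. Join an element of $S\cup E(D)$ to an element of $N$ when their projects are linked. Let $N'$ be the matroid induced on $S\cup E(D)$ from $N$ by this graph. A set $X\subseteq S$ is feasible if and only if $X\cup B$ is independent in $N'$ for some basis $B$ of $D$. Equivalently, $X\cup E(D)$ is independent in the union of $N'$ and the dual $D^*$.

The matroid on $S$ is therefore obtained from this union by contracting $E(D)$. Duality, contraction, induction and union all preserve representability over an infinite field \cite{Oxl11,PW70}. \qed
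\end{proof}

Write $Q\preceq Q'$ if $Q$ can be cloned into the model that allows $Q'$ and the unit rule on both sides.

\begin{corollary}
Every finite partial order embeds in $\preceq$. Moreover, there is a rule $Q$ of capacity $3$ such that $Q\not\preceq2Q$, where $2Q$ is the rule with rank function $2\rho$.
\end{corollary}
\begin{proof}
For a prime $t$, let $D_t$ be the rank-three Dowling geometry of the cyclic group of order $t$. It is representable over a field if and only if that field has an element of multiplicative order $t$ \cite{Dow73}. For a finite set $\Pi$ of primes, let $Q_\Pi$ be the direct sum of the matroids $D_t$ with $t\in\Pi$.

If $\Pi\subseteq\Pi'$, then $Q_\Pi$ is a restriction of $Q_{\Pi'}$, so $Q_\Pi\preceq Q_{\Pi'}$. If $t\in\Pi\setminus\Pi'$, then $Q_{\Pi'}$ is representable over an algebraically closed field of characteristic $t$, while $Q_\Pi$ is not. In that case $Q_\Pi\not\preceq Q_{\Pi'}$ by Theorem~\ref{thm:field}. Every finite partial order embeds in the finite sets of primes ordered by inclusion, which proves the first statement.

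For the second, take $Q=D_3$, which is representable over $\mathbb C$ but not over $\mathbb R$. Regard the complex line of each project as a two-dimensional subspace of $\mathbb R^6$. The subspaces of a set $F$ of projects then span a space of dimension $2\rho(F)$. Represent each labelled element by a generic vector in the subspace of its project. By Rado's theorem, a set with enrolment vector $x$ is linearly independent exactly when $x(F)\le2\rho(F)$ for all $F$. Thus $2Q$ is $\mathbb R$-linear, and Theorem~\ref{thm:field} applies. \qed
\end{proof}

\subsection{A strict hierarchy of capacities}

Let $\cM_k$ be the model that allows every rule of capacity at most $k$ on both sides, with any number of projects.

\begin{theorem}\label{thm:hierarchy}
Let $k\ge2$, and let $q$ be a prime power that is sufficiently large in terms of $k$. Then the projective geometry $\mathrm{PG}(k,q)$, which is a rule of capacity $k+1$, cannot be cloned into $\cM_k$.
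\end{theorem}
\begin{proof}
Let $P$ be the set of points, put $N=|P|$, and write $[j]=(q^j-1)/(q-1)$. There are $N[k]/(q+1)$ lines, each with $q+1$ points. Within a hyperplane, each point lies on $[k-1]$ lines.

Suppose that the rule can be cloned. By Theorem~\ref{thm:main}, it has a certificate $(\cL,\varphi,g)$ whose terms take values in $\{0,\dots,k\}$. We show that these terms cannot account for the dependences on all the lines.

Call $z$ \emph{tight} if $g(z)=\rho(\varphi(z))$. Any two flats $F,F'$ satisfy $\rho(F)+\rho(F')=\rho(F\cup F')+\rho(F\cap F')$. So if two tight elements are mapped by $\varphi$ to flats, then their join and meet are tight, by (C1) and the submodularity of $g$. Hence each flat $F$ has a greatest tight element $w_F$ with $\varphi(w_F)=F$. Taking joins shows that $w_F\le w_{F'}$ when $F\subseteq F'$. Taking meets then shows that $w_F\wedge w_{F'}=w_{F\cap F'}$ for all flats $F,F'$.

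For $X\subseteq P$, put $w(X)=w_\emptyset\vee\bigvee_{p\in X}w_p$. By distributivity, $w$ is a homomorphism, and $\varphi(w(X))=X$. For a submodular function $f$ on $\cL$, define
\[
\psi_f(X)=f(w(X))-f(w_\emptyset),\qquad\nu_f(X)=\sum_{p\in X}\psi_f(p)-\psi_f(X).
\]
The function $\nu_f$ is non-negative and non-decreasing, and it vanishes if $f$ is modular. Summing over the terms $f$ of $g$ gives
\begin{equation}\label{eq:nullity}
\sum_f\nu_f(X)=\nu_g(X)=|X|-g(w(X))\le|X|-\rho(X).
\end{equation}

Start from $w(P)$, and join the elements $w_L$ to it, one line $L$ at a time. At the step for $L$, the meet of $w_L$ with the current element is $w(L)$. By submodularity, this step increases $g$ by at most $g(w_L)-g(w(L))=\nu_g(L)-(q-1)$. The initial value is at most $N$ and the final value is non-negative. Therefore
\begin{equation}\label{eq:lines}
\sum_L\nu_g(L)\ge\frac{q-1}{q+1}\,N[k]-N.
\end{equation}

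Put $c=\max\{k^3,(k+1)[k-1]\}$. We claim that each term $f$ satisfies $\sum_L\nu_f(L)\le c\,\nu_f(P)$. This is clear if $\nu_f(P)=0$, so assume that $\nu_f(P)\ge1$.

Suppose first that $f$ is a right term, and let $Z=\{p:\psi_f(p)>0\}$. By \eqref{eq:nullity}, $\nu_f$ vanishes on independent sets. Since $\psi_f\le k$, the set $Z$ has rank at most $k$, so it lies in a hyperplane. A line with $\nu_f(L)>0$ contains at least two points of $Z$, so it lies in that hyperplane too. Hence
\[
\sum_L\nu_f(L)\le[k-1]\sum_{p\in Z}\psi_f(p)\le[k-1]\bigl(\nu_f(P)+k\bigr)\le c\,\nu_f(P).
\]

Suppose now that $f(z)=r(T(z))$ is a left term. Say that a point $p$ \emph{removes} the ports in $T(w_\emptyset)\setminus T(w_p)$. For $p\ne p'$ we have $T(w_p)\cup T(w_{p'})=T(w_\emptyset)$, so each port is removed by at most one point. If $\nu_f(L)>0$, then $\psi_f(L)<\psi_f(p)\le0$ for every $p\in L$. Thus some $p\in L$ removes a member of a fixed basis of $T(w_\emptyset)$, and a second point of $L$ removes a member of a fixed basis of $T(w_p)$. Two points determine a line, so there are at most $k^2$ such lines. Each has $\nu_f(L)\le k$, and the claim follows.

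By \eqref{eq:nullity}, $\sum_f\nu_f(P)\le N$. The claim and \eqref{eq:lines} now give $\frac{q-1}{q+1}[k]-1\le c$. Since $[k]>q[k-1]$ and $[k-1]\ge1$, this is false for large $q$. \qed
\end{proof}

\section{Discussions and Concluding Remarks}\label{sec:conclusion}

For polymatroid rules and bounded target models, a rule can be cloned exactly when its feasible sets can be expressed without preferences. In particular, the dummy residents of \cite{CM18} do suffice for {\sc spa-st} under super-stability, once they are made to bid for their places. By Theorem~\ref{thm:hierarchy}, however, no bounded model can serve as a target for all polymatroid rules.

Our negative results concern the replacement of one agent at a time. They do not exclude reductions that inspect the whole instance. Our clones need not preserve the number of super-stable matchings, and Corollary~\ref{cor:spa} does not improve on the running time of the direct algorithm in \cite{OM22}. The following questions remain open.
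\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold for unbounded models, such as the model of all graphic matroids? Only Lemma~\ref{lem:certificate} needs the bound. A counterexample would have to use rules of ever larger capacity as the roster grows.
\item For a fixed routable rule, can the quadratic size of a clone be reduced to near-linear?
\item Is routability also the right criterion under strong stability?
\item Is there a similar characterisation for agents with gross substitutes valuations?
\end{enumerate}

\end{document}
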